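# A Sliding Design of Time Series Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series experiment exposes one unit to treatment and control in turn, and each assignment carries over into the next $m$ periods. For $m=1$ and outcomes in $[0,B]$, the balanced design has worst-case variance about $4B^2/T$, twice a known lower bound. We ask whether any experiment can reach that bound. We give an outcome-adaptive design whose propensities do not depend on the outcomes. Its worst-case variance is exactly $(m+1)B^2/(T-m)$ when treatment changes the odds of each outcome by a factor of at most $2$ (for $m=1$) or $3/2$ (for any $m$). Asymptotically, no design and estimator do better, and every non-adaptive design with a linear estimator does strictly worse. With no restriction on the effects, we estimate within a factor $3/2$ of the optimum and test the null of no effect with minimax power.

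## 1 Introduction

When the users of a marketplace interfere with one another, a company may treat the whole market as one unit and randomize over time [3, 4]. The price is a small sample. Carryover raises this price, because the periods that follow a switch reflect neither treatment nor control.

Bojinov, Simchi-Levi and Zhao [4] found the best design that tosses independent coins at fixed times. For one period of carryover, the balanced design of [1] lowers their worst-case variance from about $16B^2/T$ to about $4B^2/T$. The same paper gives a lower bound of $2B^2/(T-3)$ for non-adaptive designs with the usual Horvitz–Thompson estimator. More recently, Hu [7] improved on fixed blocks by at least 32%, using random run lengths and the same estimator. When both design and estimator are free, the minimax risk is known precisely without interference [10, 14], and its rate has been bounded under network interference [11]. We know of no sharp constant for bounded outcomes with carryover.

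This paper asks what the number $2B^2/T$ means. Does it limit every experiment, including those that react to the outcomes, and can any experiment reach it?

The answer to the first question is yes, to first order. The answer to the second is also yes, for arbitrary baselines and moderate effects that may vary arbitrarily over time. The design that reaches the bound records only one outcome in every $m+1$ periods, and lets the observed outcomes move the recording times. For unrestricted effects we settle the testing problem and reduce the gap in estimation from $2$ to $3/2$, but we do not close it.

## 2 Setups and notations

### 2.1 Assignments and temporal interference

In period $t\in[T]$ the unit receives $W_t\in\{0,1\}$. The potential outcomes $\mathbb Y=\{Y_t(\boldsymbol w_{1:T})\}$ are fixed numbers.

**Assumption 1** (Limited carryover). *$Y_t(\boldsymbol w_{1:T})$ depends only on $\boldsymbol w_{t-m:t}$, for a known $m\ge1$.*

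**Assumption 2** (Bounded outcomes). *All potential outcomes lie in $[0,B]$, for a known $B$.*

Let $\mathcal Y$ be the set of all such $\mathbb Y$. A period $t>m$ is *pure* if $W_{t-m}=\dots=W_t$. A pure period reveals $Y_t(\mathbf 1)$ or $Y_t(\mathbf 0)$, the outcome under sustained treatment or control.

### 2.2 The causal effect

With $n=T-m$, the estimand is
$$\tau=\frac1n\sum_{t=m+1}^T\big[Y_t(\mathbf 1)-Y_t(\mathbf 0)\big].$$
We label the arms $s=+1$ for treatment and $s=-1$ for control, and write $\operatorname{av}_s$ for the average over the two. Rescale the outcomes to $[-1,1]$ by
$$z_t^+=2Y_t(\mathbf 1)/B-1,\qquad z_t^-=2Y_t(\mathbf 0)/B-1,\qquad z_t^s=y_t+s\,d_t .$$
Thus $y_t$ is the baseline and $Bd_t$ is the effect in period $t$. We call $a_t^s=1-(z_t^s)^2$ the *slack* of an outcome. It vanishes at the ends of the range.

For bounded outcomes such as conversion rates, effect sizes are commonly measured by odds ratios. For $\Gamma\ge1$, let $\mathcal Y_\Gamma$ consist of those $\mathbb Y\in\mathcal Y$ that satisfy, for all $t>m$,
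$$Y_t(\mathbf 1)\big(B-Y_t(\mathbf 0)\big)\le\Gamma\,Y_t(\mathbf 0)\big(B-Y_t(\mathbf 1)\big),\qquad Y_t(\mathbf 0)\big(B-Y_t(\mathbf 1)\big)\le\Gamma\,Y_t(\mathbf 1)\big(B-Y_t(\mathbf 0)\big).\tag{1}$$
This imposes no smoothness, and effects may change sign from one period to the next. The worst-case outcomes in [1] and [4] have zero effect, so they lie in every $\mathcal Y_\Gamma$.

## 3 Problem formulation

A *procedure* is a design together with an estimator. The design chooses $W_t$ from past assignments, past outcomes and auxiliary randomness. The estimator is any function of the data and that randomness. For $\mathcal C\subseteq\mathcal Y$, the minimax risk is
$$R(\mathcal C)=\inf_{\text{procedures}}\ \sup_{\mathbb Y\in\mathcal C}\mathbb E(\widehat\tau-\tau)^2 .$$

A procedure is *fixed linear* if its design ignores the outcomes and its estimator is affine in them, with coefficients that may depend on the assignments and the randomness. The procedures in [1, 4, 7] are of this kind. We write $R_{\rm lin}$ for the infimum over fixed linear procedures.

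Put $L=m+1$ and suppose that $n=NL$ for an integer $N$. Our benchmark is
$$V^*=\frac{B^2}{N}=\frac{(m+1)B^2}{T-m}.$$
For $m=1$ it agrees to first order with the lower bound of [1]. All limits are taken as $N\to\infty$.

## 4 The design of time series experiments

### 4.1 A sliding design

Cut periods $m+1,\dots,T$ into $N$ blocks of length $L$, and let $(j,e)$ denote position $e\in[L]$ of block $j$.

A first attempt combines burn-in [8] with systematic sampling [13]. Draw a position at random, record that position in every block, and toss a new coin for the arm after each record. Every record is pure, and under zero effect the variance is at most $V^*$. However, if the effect is periodic with period $L$, the variance need not tend to zero.

So the position has to move. A move to an earlier position is possible only when the arm is repeated, so moves become correlated with the coins, which adds variance. We therefore move only when the observed outcomes have slack to pay for it.

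Fix $\kappa\in(0,1/2]$. For each $j<N$ and arm $s$, define a symmetric matrix by
$$K_j^s(e,f)=K_j^s(f,e)=\frac\kappa L\big(a^s_{j,f}+a^s_{j+1,e}\big),\qquad e<f,\tag{2}$$
with diagonal entries that make each row sum to one. The *sliding design* is as follows.

1. Draw independent fair signs $\sigma_1,\dots,\sigma_N$ and a uniform position $e_1\in[L]$.
2. If $\sigma_{j+1}\ne\sigma_j$, set $e_{j+1}=e_j$. If $\sigma_{j+1}=\sigma_j=s$, draw $e_{j+1}$ from $K_j^s(e_j,\cdot)$.
3. Record period $r_j=(j,e_j)$. Apply arm $\sigma_j$ in periods $r_{j-1}<t\le r_j$, where $r_0=0$, and keep the last arm until the end.

Step 2 can be carried out in real time, as Appendix A.1 shows. The two outcomes in (2) are seen both by an experimenter who moves from $e$ to $f$ and by one who moves from $f$ to $e$. The two moves can therefore be given equal probabilities, and the position stays uniform whatever the outcomes are.

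| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Block | | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 |
| Assignment | 1 | 1 | 1 | 0 | 0 | 0 | 1 | 1 | 1 |
| Recorded | | | • | | • | • | | • | |

*Figure 1: A path with $m=1$ and $T=9$. The position slides between blocks 2 and 3, with a probability set by the outcomes of periods 5 and 6.*

Each period is recorded under each arm with probability $1/(2L)$. We use the centered Horvitz–Thompson estimator [2] on the recorded periods,
$$\widehat\tau=\frac2N\sum_{j=1}^N\sigma_j\Big(Y_{r_j}-\frac B2\Big).\tag{3}$$

**Theorem 1.** *Under the sliding design, (3) is unbiased for every $\mathbb Y\in\mathcal Y$. Choose any constants $c_1,\dots,c_N$ and put $\tilde d_t=d_t-c_j$ for $t$ in block $j$. Then, with $0/0=0$,*
$$\operatorname{Var}(\widehat\tau)\le\frac{V^*}{n}\sum_{t>m}\left\{y_t^2+\frac mL\left[\frac4{1-\kappa}\operatorname{av}_s\Big(\kappa a_t^s+\frac{\tilde d_t^2}{\kappa a_t^s}\Big)+6\tilde d_t^2\right]\right\}.\tag{4}$$

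The proof is in Appendix A.1. In (4), the term $\kappa a$ is the cost of moving, and $\tilde d^2/(\kappa a)$ is the cost of moving too rarely. The argument controls the variance of a Markov chain through a Dirichlet form, in the spirit of [12].

### 4.2 Performance analysis

From now on $\kappa=1/10$. Let $\Gamma_1=2$, and let $\Gamma_m=3/2$ for $m\ge2$.

**Theorem 2.** *(i) For every $N$ and $1\le\Gamma\le\Gamma_m$, the worst-case variance of the sliding design over $\mathcal Y_\Gamma$ equals $V^*$.*

*(ii) For every $\Gamma>1$, we have $R(\mathcal Y_\Gamma)\ge(1-o(1))V^*$.*

*Hence, for $1<\Gamma\le\Gamma_m$,*
$$R(\mathcal Y_\Gamma)=(1+o(1))\,\frac{(m+1)B^2}{T}.$$

The proof is in Appendix A.2. For $m=1$, the sliding design halves the worst-case variance of the balanced design, even if treatment doubles the odds in some periods and halves them in others.

One might expect a well-chosen schedule with well-chosen weights to do as well. It cannot, however small the odds ratios are.

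**Theorem 3.** *For every $\Gamma>1$ there is $c(\Gamma)>0$, not depending on $m\geq1$, such that*
$$\liminf R_{\rm lin}(\mathcal Y_\Gamma)/V^*\ge1+c(\Gamma).$$

The proof is in Appendix A.3. It follows that the lower bound of [1] is not asymptotically tight for the problem posed there. The separation is caused by carryover, since without interference a fixed linear procedure is minimax to first order [10, 14]. Our constant $c(\Gamma)$ is very small, and we claim only a strict separation.

### 4.3 Unrestricted effects

Outcomes at the ends of the range have no slack, so the sliding design can fail outside $\mathcal Y_\Gamma$. For the full class we randomize the spacing of the records instead.

Identify period $t$ with the interval $(t-m-1,t-m]$. View $z^s,y,d$ as step functions that vanish outside $(0,n]$. The *random-spacing design* has two steps.

1. Draw $u\in(0,1/2)$ with density $g(u)=\frac32\big(1+3u^2+\frac{20}3u^4\big)$, and draw $\phi$ uniformly from $[0,1]$. With $\lambda=L/(1-u)$, form the windows $J_k=[(k+\phi)\lambda,(k+\phi+u)\lambda]$, $k\in\mathbb Z$.
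2. Give $J_k$ an independent fair arm $\sigma_k$. Apply it after the last period that meets $J_{k-1}$, through the last period that meets $J_k$.

Consecutive windows are exactly $L$ apart, so every period $t>m$ that meets a window is pure. The estimator is
$$\widehat\tau=\frac{B}{nu}\sum_k\sigma_k\int_{J_k}z^{\sigma_k}(x)\,dx.$$

**Theorem 4.** *This fixed linear procedure is unbiased and has variance at most $\frac32V^*$ for every $\mathbb Y\in\mathcal Y$. Hence $(1-o(1))V^*\le R(\mathcal Y)\le\frac32V^*$.*

The proof is in Appendix A.4. Table 1 compares the guarantees. We center the outcomes at $B/2$ for [4] and [7], which divides their bounds by four.

*Table 1: Worst-case guarantees for large $T$, in units of $B^2/T$.*

| Procedure | Class | $m=1$ | General $m$ |
|---|---|---|---|
| Bernoulli blocks [4] | $\mathcal Y$ | 4 | $4m$ |
| Balanced design [1] | $\mathcal Y$ | 4 | |
| Random durations [7] (continuous time) | $\mathcal Y$ | | about $2.7m$ |
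| Random-spacing design | $\mathcal Y$ | 3 | $1.5(m+1)$ |
| Sliding design | $\mathcal Y_{\Gamma_m}$ | 2 | $m+1$ |
| Lower bound for all procedures | either | 2 | $m+1$ |

## 5 Inference and testing

For inference we restart the sliding design from time to time. Group the blocks into epochs of $M=\lfloor N^{1/4}\rfloor$ blocks, the last possibly shorter. The first block of each later epoch keeps the preceding arm and draws a fresh uniform position. All records remain pure, and we still use (3). Let $X_k$ be the sum of $\sigma_jz_{r_j}^{\sigma_j}$ over epoch $k$.

Let $\Phi$ be the standard normal distribution function and $\zeta_\alpha=\Phi^{-1}(1-\alpha)$. We reject
$$H_0:\ Y_t(\mathbf 1)=Y_t(\mathbf 0)\text{ for all }t>m$$
when
$$\widehat\tau>\zeta_\alpha\sqrt{V^*}\qquad\text{or}\qquad\sum_kX_k^2>N+N^{7/8}.\tag{5}$$
The second condition removes the need to restrict the effects. Effects that are irregular enough to push the variance above $V^*$ are themselves evidence against $H_0$.

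**Theorem 5.** *Fix $\alpha\in(0,1/2)$ and $h>\zeta_\alpha$.*

*(i) The interval $\widehat\tau\pm\zeta_{\alpha/2}\sqrt{V^*}$ has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal Y_{\Gamma_m}$.*

*(ii) Test (5) has asymptotic level $\alpha$, uniformly over $H_0$. Its asymptotic power is at least $\Phi(h-\zeta_\alpha)$, uniformly over all $\mathbb Y\in\mathcal Y$ with $\tau\ge h\sqrt{V^*}$.*

*(iii) No design and test with uniform asymptotic level $\alpha$ have a larger limiting worst-case power over these alternatives.*

The proof is in Appendix A.5. To guarantee power $1-\beta>1/2$ against a small average effect $\tau$, it is thus necessary and sufficient, to first order, to run $(m+1)(\zeta_\alpha+\zeta_\beta)^2B^2/\tau^2$ periods.

## 6 Concluding remarks

In the worst case, $T$ periods with carryover $m$ are worth $T/(m+1)$ independent units. This holds for testing under arbitrary effects and for estimation under moderate ones. For estimation under arbitrary effects, the ratio $R(\mathcal Y)/V^*$ lies asymptotically between $1$ and $3/2$, and its value remains open.

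Unlike the balanced design, our procedures need to know $B$, and the sliding design needs each outcome before the next period starts. Our comparisons concern the worst case. For nearly constant outcomes, the balanced design can have the smaller variance.

## A Proof of main results

### A.1 Proof of Theorem 1

**Implementation.** The off-diagonal entries in a row of $K_j^s$ sum to at most $2\kappa\le1$, so $K_j^s$ is doubly stochastic. Suppose that $e_j=e$ and that arm $s$ is repeated. Every period from $r_j$ to $r_{j+1}$ is then pure.

For $f<e$, the entry $K_j^s(e,f)$ uses periods $(j,e)$ and $(j+1,f)$. For $f>e$, it uses $(j,f)$ and $(j+1,e)$. So the whole row is known by the end of period $(j+1,e)$, and each entry $K_j^s(e,f)$ is known by the end of $(j+1,f)$. Draw a uniform $\xi\in(0,1)$ and stop at the first $f$ with $\sum_{f'\le f}K_j^s(e,f')\ge\xi$. This samples the row in real time.

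If the arm changes, then $r_{j+1}=r_j+L$. Since also $r_1>m$, all records are pure.

**Unbiasedness.** For fixed $\mathbb Y$, the matrices $K_j^s$ are deterministic. Hence $(\sigma_j,e_j)$ is a Markov chain, and $e_j$ is uniform given all the signs. Since
$$\widehat\tau=\frac BN\sum_j(\sigma_jy_{r_j}+d_{r_j}),$$
the estimator is unbiased.

**A backward recursion.** On $\mathbb R^L$ use the inner product $\langle v,w\rangle=L^{-1}\sum_ev_ew_e$, with norm $|\cdot|$. Let $\boldsymbol y_j$ be the vector of baselines in block $j$. Let $\boldsymbol d_j$ be the vector of the $d_t$ in block $j$, minus their block mean. Put
$$F_j^s=s\boldsymbol y_j+\boldsymbol d_j,\qquad V=\mathbb E\Big(\sum_jF_j^{\sigma_j}(e_j)\Big)^2,$$
so that $\operatorname{Var}(\widehat\tau)=B^2V/N^2$.

The matrix $G_j^s=I-K_j^s$ satisfies
$$\langle v,G_j^sw\rangle=\frac\kappa{L^2}\sum_{e<f}(a^s_{j,f}+a^s_{j+1,e})(v_e-v_f)(w_e-w_f).\tag{6}$$
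The quantity $L^{-2}\sum_{e<f}(v_e-v_f)(w_e-w_f)$ is the covariance of $v$ and $w$ at a uniform position. Hence $0\preceq G_j^s\preceq2\kappa I$.

Define
$$u_j^s(e)=\mathbb E\Big[\sum_{i\ge j}F_i^{\sigma_i}(e_i)\,\Big|\,\sigma_j=s,\ e_j=e\Big],\qquad h_j=\operatorname{av}_su_j^s .$$
Define vectors $p_j,q_j$ by $\frac12G_j^su_{j+1}^s=p_j+sq_j$, and set $h_{N+1}=p_N=q_N=0$. Conditioning on one step gives $u_j^s=F_j^s+h_{j+1}-p_j-sq_j$, that is,
$$h_j=\boldsymbol d_j+h_{j+1}-p_j,\qquad u_j^s=h_j+s(\boldsymbol y_j-q_j).\tag{7}$$
Expanding the square in $V$ gives
$$V=\sum_j\operatorname{av}_s\big(|F_j^s|^2+2\langle F_j^s,u_j^s-F_j^s\rangle\big)=\sum_j|\boldsymbol y_j|^2-2\sum_j\langle\boldsymbol y_j,q_j\rangle+\Psi,\tag{8}$$
where
$$\Psi=\sum_j\big(|h_j|^2-|h_{j+1}-p_j|^2\big).$$

**A lower bound for $\Psi$.** Let $\mathcal E=\sum_{j<N}\operatorname{av}_s\langle u_{j+1}^s,G_j^su_{j+1}^s\rangle$. By (7) and $(G_j^s)^2\preceq2\kappa G_j^s$,
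$$\mathcal E=2\sum_{j<N}\big(\langle h_{j+1},p_j\rangle+\langle\boldsymbol y_{j+1}-q_{j+1},q_j\rangle\big),\qquad\sum_j\big(|p_j|^2+|q_j|^2\big)\le\frac\kappa2\mathcal E .$$
Telescoping gives $\Psi=|h_1|^2+\sum_j(2\langle h_{j+1},p_j\rangle-|p_j|^2)$. Substitute the formula for $\mathcal E$ and use
$$2\sum_{j<N}\langle q_{j+1},q_j\rangle\ge-2\sum_j|q_j|^2\ge-\kappa\mathcal E+2\sum_j|p_j|^2.$$
This yields
$$\Psi\ge|h_1|^2+(1-\kappa)\mathcal E+\sum_j|p_j|^2-2\sum_{j<N}\langle\boldsymbol y_{j+1},q_j\rangle.\tag{9}$$

**An identity for $\Psi$.** Define vectors $\alpha_j,\beta_j$ by
$$\langle\alpha_j,v\rangle=\frac1{L^2}\sum_{e<f}\tilde d_{j,e}(v_e-v_f),\qquad\langle\beta_j,v\rangle=-\frac1{L^2}\sum_{e<f}\tilde d_{j,f}(v_e-v_f).$$
The covariance formula gives $\alpha_j+\beta_j=\boldsymbol d_j$. Cauchy–Schwarz gives
$$|\alpha_j|^2+|\beta_j|^2\le\frac1{L^2}\sum_{e<f}(\tilde d_{j,e}^2+\tilde d_{j,f}^2)=\frac m{L^2}\sum_e\tilde d_{j,e}^2 .\tag{10}$$
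By (7), $h_j-\alpha_j=(h_{j+1}-p_j)+\beta_j$. Taking squared norms and summing,
$$\Psi=\sum_j\big(2\langle\alpha_j,h_j\rangle+2\langle\beta_j,h_{j+1}-p_j\rangle+|\beta_j|^2-|\alpha_j|^2\big).\tag{11}$$

**Combining the two.** Write $\Psi=2\Psi-\Psi$ in (8). Use (11) for the first term and (9) for the second. Then
$$V-\sum_j|\boldsymbol y_j|^2\le\Lambda-(1-\kappa)\mathcal E+\mathcal R,$$
where
$$\Lambda=\sum_{j<N}\big(2\langle\boldsymbol y_{j+1}-\boldsymbol y_j,q_j\rangle+4\langle\alpha_{j+1}+\beta_j,h_{j+1}\rangle\big),$$
$$\mathcal R=4\langle\alpha_1,h_1\rangle-|h_1|^2+\sum_j\big(-4\langle\beta_j,p_j\rangle-|p_j|^2+2|\beta_j|^2-2|\alpha_j|^2\big).$$
Completing the squares in $h_1$ and $p_j$, and using (10),
$$\mathcal R\le4|\alpha_1|^2+6\sum_j|\beta_j|^2\le\frac{6m}{L^2}\sum_t\tilde d_t^2 .$$

It remains to bound $\Lambda-(1-\kappa)\mathcal E$. Let $i$ range over tuples $(j,e,f,t)$ with $j<N$, $e<f$ and $t\in\{(j+1,e),(j,f)\}$. Put $\epsilon_i=1$ for the first choice of $t$ and $\epsilon_i=-1$ for the second. Put
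$$x_i^s=u_{j+1}^s(e)-u_{j+1}^s(f),\qquad\Delta_i=y_{j+1,e}-y_{j+1,f}-y_{j,e}+y_{j,f}\in[-4,4].$$
Since $2q_j=\operatorname{av}_s\,sG_j^su^s_{j+1}$, formula (6) gives
$$\Lambda-(1-\kappa)\mathcal E=\frac1{L^2}\sum_i\operatorname{av}_s\Big[(s\kappa a_t^s\Delta_i+4\epsilon_i\tilde d_t)x_i^s-(1-\kappa)\kappa a_t^s(x_i^s)^2\Big].$$
If $a_t^s=0$, then either $\tilde d_t=0$ and the bracket vanishes, or (4) is trivial. Otherwise, maximizing over $x_i^s$ bounds the bracket by
$$\frac1{4(1-\kappa)}\Big(\kappa a_t^s\Delta_i^2+8s\epsilon_i\Delta_i\tilde d_t+\frac{16\tilde d_t^2}{\kappa a_t^s}\Big).$$
The middle term averages to zero over $s$. A period in position $e$ occurs in at most $(e-1)+(L-e)=m$ tuples. Therefore
$$\Lambda-(1-\kappa)\mathcal E\le\frac m{L^2}\cdot\frac4{1-\kappa}\sum_t\operatorname{av}_s\Big(\kappa a_t^s+\frac{\tilde d_t^2}{\kappa a_t^s}\Big).$$
Adding the bounds and using $B^2/(N^2L)=V^*/n$ proves (4). □

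### A.2 Proof of Theorem 2

**(i)** Let $P=Y_t(\mathbf 1)(B-Y_t(\mathbf 0))/B^2$ and $Q=Y_t(\mathbf 0)(B-Y_t(\mathbf 1))/B^2$. Then $d_t=P-Q$ and $a_t^+a_t^-=16PQ$. By (1),
$$0\le(\Gamma Q-P)(\Gamma P-Q)=(\Gamma-1)^2PQ-\Gamma d_t^2 .$$
So $d_t^2\le\delta a_t^+a_t^-$, where $\delta=(\Gamma-1)^2/(16\Gamma)$. With $\bar a_t=\operatorname{av}_sa_t^s$, we have
$$\operatorname{av}_s(d_t^2/a_t^s)\le\delta\bar a_t,\qquad d_t^2\le\delta\bar a_t,\qquad y_t^2=1-\bar a_t-d_t^2 .$$
Take $c_j=0$. Each summand of (4) is then at most $1-(1-C)\bar a_t$, where
$$C=\frac{4m}L\cdot\frac{\kappa+\delta/\kappa}{1-\kappa}+\Big(\frac{6m}L-1\Big)\delta .$$
For $m=1$ and $\Gamma\le2$, we have $\delta\le1/32$ and $C\le47/48$. For any $m$ and $\Gamma\le3/2$, we have $\delta\le1/96$ and $C\le49/54+5/96<1$. Hence $\operatorname{Var}(\widehat\tau)\le V^*$.

Equality holds when all outcomes equal $B$, because then $\widehat\tau=\frac BN\sum_j\sigma_j$.

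**(ii)** We adapt the reflection argument used without interference in [14] to blocks and bounded odds ratios.

Fix $\varepsilon\in(0,1)$. Choose a finite symmetric subset of $(-1,1)$ on which the odds $(1+x)/(1-x)$ of neighboring points differ by a factor of at most $\Gamma$. If it reaches close enough to $\pm1$, it carries a symmetric law $\mu$ with full support and variance $v\ge1-\varepsilon$. For $|\theta|<v$, put $\mu_\theta(x)=\mu(x)(1+\theta x/v)$. This law has mean $\theta$ and Fisher information $1/v+O(|\theta|)$.

Draw independent uniform variables $U_1,\dots,U_N$, and let $Z_j^s$ be the $U_j$-quantile of $\mu_{s\theta}$. For $t$ in block $j$, set $Y_t(\boldsymbol w)=\frac B2(1+Z_j^s)$, where $s$ is the arm of $\boldsymbol w$ in period $(j,1)$. That period lies in $[t-m,t]$, so Assumption 1 holds. Set the first $m$ outcomes to $B/2$.

The distribution functions of $\mu_{\pm\theta}$ are within $O(|\theta|)$ of that of $\mu$. For small $|\theta|$, therefore, $Z_j^+$ and $Z_j^-$ are always equal or neighboring points, and they differ with probability $O(|\theta|)$. Thus $\mathbb Y\in\mathcal Y_\Gamma$. Also, $\tau/B$ is an average of $N$ independent variables with mean $\theta$ and variance $O(|\theta|)$, so
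$$\mathbb E_\theta(\tau/B-\theta)^2=O(|\theta|/N).\tag{12}$$

Take any procedure, and let $s_j$ be its arm in period $(j,1)$. This arm is chosen before anything about $U_j$ is seen. By the symmetry of $\mu$, the variable $s_jZ_j^{s_j}$ has law $\mu_\theta$ given the past and the auxiliary randomness. These $N$ variables are therefore i.i.d. and independent of that randomness. Together with it, they determine all the data.

The van Trees inequality [6] bounds the Bayes risk below by the reciprocal of the expected Fisher information plus the information of the prior. Give $\theta$ the density $\eta^{-1}\cos^2(\pi\theta/2\eta)$ on $[-\eta,\eta]$, with $\eta=N^{-1/4}$. Then
$$\mathbb E(\widehat\tau/B-\theta)^2\ge\frac1{N(1/v+O(\eta))+\pi^2/\eta^2}=\frac{v-o(1)}N .$$
By (12) and the triangle inequality in $L^2$, we get $\mathbb E(\widehat\tau-\tau)^2\ge(v-o(1))V^*$. Let $\varepsilon\to0$. □

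### A.3 Proof of Theorem 3

Take a fixed linear procedure with worst-case risk $\rho V^*$ over $\mathcal Y_\Gamma$. We may assume $\rho\le9/8$. Set all potential outcomes to $B/2$, except $Y_t(\mathbf 1)$ and $Y_t(\mathbf 0)$ for $t>m$. With $s_t=2W_t-1$, we can write
$$\frac NB(\widehat\tau-\tau)=\gamma_0+\frac1L\sum_{t>m}\big[\gamma_ty_t+(s_t\gamma_t-1)d_t\big].\tag{13}$$
Here $\gamma_t=0$ unless $t$ is pure, and the joint law of the $\gamma$'s and $s$'s does not depend on $\mathbb Y$. The second moment of (13) is at most $\rho N$.

Split each block into two cells, of lengths $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$ in that order. For cell $i\in[2N]$, let $\lambda_i\ge1/3$ be its length divided by $L$, and put
$$A_i=\frac1L\sum_{t\in\text{cell }i}\gamma_t,\qquad D_i=\frac1L\sum_{t\in\text{cell }i}(s_t\gamma_t-1).$$
Extend these three sequences by zero to all $i\in\mathbb Z$. For a random sequence write $\|X_i\|^2=\frac1{2N}\sum_{i\in\mathbb Z}\mathbb EX_i^2$.

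Partition the cells into intervals $I$ and attach an independent fair sign to each. First take $d=0$ and let $y$ equal these signs. Next take $y=0$, and let $d$ on cell $i$ equal the sign times $b\epsilon_i$. Here the $\epsilon_i=\pm1$ are arbitrary and $b=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. Both choices lie in $\mathcal Y_\Gamma$. Averaging the second moment of (13) over the signs gives
$$\sum_I\mathbb E\Big(\sum_{i\in I}A_i\Big)^2\le\rho N,\qquad\sum_I\mathbb E\Big(\sum_{i\in I}\epsilon_iD_i\Big)^2\le\frac{\rho N}{b^2}.$$
A single interval, with $\epsilon_i$ the sign of $\mathbb ED_i$, yields $\sum_i|\mathbb ED_i|\le\sqrt{\rho N}/b$. Summing over the $\ell$ partitions of $\mathbb Z$ into intervals of length $\ell$ yields
$$\Big\|\sum_{k=0}^{\ell-1}A_{i+k}\Big\|^2\le\frac{\rho\ell}2,\qquad\Big\|\sum_{k=0}^{\ell-1}(-1)^kD_{i+k}\Big\|^2\le\frac{\rho\ell}{2b^2}.\tag{14}$$

*Two cells.* Two adjacent cells span $L$ periods, so their pure periods share an arm. Hence $|A_i+A_{i+1}|=|\lambda_i+\lambda_{i+1}+D_i+D_{i+1}|$, where $\lambda_i+\lambda_{i+1}=1$ except at the ends. Expand the square, and use (14) with $\ell=2$ and the bound on $\sum_i|\mathbb ED_i|$. This gives
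$$\omega^2:=\|D_i+D_{i+1}\|^2\le\rho-1+O(N^{-1/2}).$$

*Four cells.* For $1\le i\le2N-3$,
$$\Big|\sum_{k=0}^3A_{i+k}\Big|+6\sum_{k=0}^3|D_{i+k}|\ge2 .$$
Indeed, if each of the four cells contains a pure period, then these periods all share an arm, and the first term equals $|2+\sum_kD_{i+k}|$. Otherwise some $|D_{i+k}|\ge1/3$. By (14), $\frac32+24\|D_i\|\ge2-o(1)$. So $\|D_i\|\ge1/48-o(1)$.

*Many cells.* The triangle inequality gives $\|D_i-(-1)^kD_{i+k}\|\le k\omega$. Summing over $0\le k<\ell$ and using (14),
$$\|D_i\|\le\frac3{4b\sqrt\ell}+\frac{\ell\omega}2 .$$
Take $\ell=\lceil(72/b)^2\rceil$, so that the first term is at most $1/96$. Then $\omega\ge1/(48\ell)-o(1)$, and the theorem holds with $c(\Gamma)=(48\ell)^{-2}$. □

### A.4 Proof of Theorem 4

Given $u$, each point is covered by a window with probability $u$. So the estimator is unbiased given $u$. Since the signs are independent of the windows,
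$$\frac{n^2}{B^2}\operatorname{Var}(\widehat\tau\mid u)=\frac1{u^2}\mathbb E_\phi\sum_k\Big(\int_{J_k}y\Big)^2+\operatorname{Var}_\phi\Big(\frac1u\sum_k\int_{J_k}d\Big).$$

By Cauchy–Schwarz, the first term is at most $\lambda\int y^2$. Direct integration gives $\mathbb Eu<0.284$ and $\mathbb Eu^2<0.102$. Since $1/(1-u)\le1+u+2u^2$, we obtain $\mathbb E\lambda<\frac32L$.

For the second term, write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $\hat d(\xi)=\int d(x)e^{-2\pi i\xi x}dx$. Parseval's identity in $\phi$ shows that the term equals
$$\sum_{k\ne0}\operatorname{sinc}^2(ku)\,\big|\hat d\big(k(1-u)/L\big)\big|^2 .$$
The Taylor series of $\operatorname{sinc}^{-2}$ has nonnegative coefficients. So for $u\le1/2$,
$$\operatorname{sinc}^{-2}u\ge1+\frac{\pi^2}3u^2+\frac{\pi^4}{15}u^4\ge\frac23g(u).$$
Also $|\operatorname{sinc}(ku)|\le\operatorname{sinc}u$ for $k\neq0$. Hence $g(u)\operatorname{sinc}^2(ku)\le3/2$.

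Now integrate over $u$, substituting $\xi=k(1-u)/L$ in the $k$th summand. The expectation of the second term is at most
$$\frac{3L}2\int|\hat d(\xi)|^2\sum_{L|\xi|\le k<2L|\xi|}\frac1k\,d\xi\le\frac{3L}2\int d^2 .$$
The last step uses Plancherel's theorem and the fact that the inner sum is at most one: if its first index is $k_0$, it has at most $k_0$ terms.

Finally, $y^2+d^2\le1$ gives $\operatorname{Var}(\widehat\tau)\le\frac32LB^2/n=\frac32V^*$. The lower bound on $R(\mathcal Y)$ follows from Theorem 2(ii). □

### A.5 Proof of Theorem 5

Let $Z=\sum_kX_k=N\widehat\tau/B$. Each epoch, taken alone, follows the sliding design. Hence $\mathbb EZ=N\tau/B$.

For $M\ge2$, the sequence $(X_k)$ is 1-dependent, and $|X_k|\le M$. Neighboring epochs are independent given the sign they share. Positions are uniform given all signs, so conditioning on this sign shifts the mean of either epoch by at most one. Thus $|\operatorname{Cov}(X_k,X_{k+1})|\le1$, and
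$$\operatorname{Var}Z\le\sum_k\operatorname{Var}X_k+2N/M .$$

We claim that along any sequence of outcomes with $\sum_k\operatorname{Var}X_k\le(1+o(1))N$,
$$\limsup\Pr\big(\pm(Z-\mathbb EZ)\ge x\sqrt N\big)\le1-\Phi(x)\qquad\text{for all }x>0.\tag{15}$$
Pass to a subsequence on which $\operatorname{Var}Z/N$ converges. The limit lies in $[0,1]$. If it is zero, use Chebyshev's inequality. Otherwise use the Berry–Esseen theorem for 1-dependent sums [5]. It bounds the Kolmogorov distance of the standardized sum from $\Phi$ by an absolute constant times
$$\sum_k\mathbb E|X_k-\mathbb EX_k|^3\big/(\operatorname{Var}Z)^{3/2}=O(M/\sqrt N)\to0 .$$
This proves (15). The sequence of outcomes was arbitrary, so the conclusions below are uniform.

**(i)** Theorem 2(i), applied to each epoch, gives $\sum_k\operatorname{Var}X_k\le N$. Apply (15).

**(ii)** Put $Q=\sum_kX_k^2$. By 1-dependence,
$$\operatorname{Var}Q\le3\sum_k\mathbb EX_k^4\le3\sqrt N\,\mathbb EQ .$$
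Under $H_0$, we have $\mathbb EX_k=0$, and Theorem 2(i) gives $\mathbb EQ\le N$. So the second event in (5) has probability $O(N^{-1/4})$ by Chebyshev's inequality. The first has probability at most $\alpha+o(1)$ by (15).

Now let $\tau\ge h\sqrt{V^*}$, so that $\mathbb EZ\ge h\sqrt N$. If $\mathbb EQ\ge N+2N^{7/8}$, then
$$\Pr(Q\le N+N^{7/8})\le\frac{3\sqrt N\,\mathbb EQ}{(\mathbb EQ-N-N^{7/8})^2}\le9N^{-1/4},$$
and the power tends to one. Otherwise $\sum_k\operatorname{Var}X_k\le\mathbb EQ\le(1+o(1))N$. Then (15), with $x=h-\zeta_\alpha$, gives power at least $\Phi(h-\zeta_\alpha)-o(1)$.

**(iii)** Use the random outcomes of Appendix A.2, with any $\Gamma>1$. At $\theta=0$ they satisfy $H_0$. At $\theta=h'/\sqrt N$ with $h'>h$, they satisfy $\tau\ge h\sqrt{V^*}$ with probability tending to one, by (12).

Any design and test reduce to a randomized test of $\mu_0$ against $\mu_\theta$ from $N$ i.i.d. draws. This is a smooth model on a finite set, with information $1/v$ at zero. By local asymptotic normality and the Neyman–Pearson lemma [9, Chapter 15], a test of asymptotic level $\alpha$ has limiting power at most $\Phi(h'/\sqrt v-\zeta_\alpha)$. Let $h'\downarrow h$ and $v\uparrow1$. □
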